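# Rank Elimination for Tensor Graph Rewrites with Nested Sums and Uninterpreted Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A tensor compiler applies each rewrite rule to tensors of every rank and size. TensorRight verifies such a rule by checking all ranks up to a computed bound. For reductions it also needs a bijection from the user, and that method is incomplete.

We give a complete treatment of rank, without hints, for rules over the reals built from addition, multiplication, uninterpreted elementwise functions and arbitrarily nested sums. Any index arithmetic that acts axis by axis is allowed. These rules have no sufficient rank that depends only on the expression. We prove that rank can nevertheless be *eliminated*: an algorithm decides validity at all ranks from finitely many validity queries about derived rules of fixed rank. The proof shows that the terms of a normal form are linearly independent, using independence of characters and the Frobenius map.

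It follows that validity for all ranks and sizes is decidable for two classes of rules with Presburger index arithmetic. One of them allows any nesting of uninterpreted activations, dot, sum-reduce, pad, slice, concat and bounded-window convolution, with constant strides, dilations and interior padding. If ReLU is given its real meaning, rank elimination is impossible.

## 1 Introduction

Tensor compilers such as XLA optimize a model by replacing subgraphs with cheaper ones. One rule is applied at any rank and size, so its correctness proof must cover infinitely many shapes. TensorRight [1] showed how to automate such proofs. It computes a sufficient rank from the syntax of the rule and sends the instances up to that rank to an SMT solver.

The argument behind the bound projects a counterexample onto a few axes. This does not work for a reduction, whose value depends on every axis. TensorRight therefore flattens reductions with a few fixed laws and asks the user for a bijection between the reduction indices of the two sides. Some valid rules have no such bijection, and Arora et al. leave better strategies as future work. The gap matters because neural networks alternate reductions with nonlinear functions.

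We show that, for sums and uninterpreted functions, verification at all ranks reduces to verification at a fixed rank. There are two difficulties.

**Representation.** A sum of products factors across axes, but a nonlinear function applied to several sums does not. We expand functions into cross-effects. Each resulting term splits into a *skeleton*, which is evaluated on one axis at a time, and a *coefficient*, which involves only a fixed number of axes.

**Verification.** At any given rank, unrelated terms can cancel by arithmetic accident. Such accidents can persist up to arbitrarily high ranks. Completeness requires showing that none persists at every rank.

This paper makes the following contributions. The first three concern real arithmetic, sum reductions and uninterpreted functions.

- We show that no sufficient rank depends on the expression alone (Proposition 1).
- We give a normal form whose terms are linearly independent (Theorem 4). From it we derive a sound and complete reduction from all ranks to a fixed rank, for arbitrary per-axis index arithmetic (Theorem 5).
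- We decide validity for all ranks and sizes when the index arithmetic is Presburger and either all guards are *local* or no reduction occurs inside an uninterpreted function (Theorem 6).
- We show that no such reduction exists once ReLU is interpreted (Proposition 7).

## 2 Background and Motivation

### 2.1 Preliminaries

In TensorRight, an *aggregated axis* stands for any number of axes that a rule treats alike. Aggregated axes that must have equal rank form a *rank class*. Index transformers act separately on each axis, and a condition holds when it holds on every axis. The operators concat and iota use *singleton* axes, whose rank is always one. We write $[\varphi]$ for the 0/1 value of a condition.

### 2.2 Need for Rank Elimination

For an aggregated index $x=(x^1,\dots,x^k)$, the sum $|x|=\sum_z[0\le z<x]$ equals $x^1\cdots x^k$. Consider the rule

$$\sum_{x<n,\;y<m} f\big(|x|\,|m|+|y|\big)\ \Longrightarrow\ \sum_{x<n,\;y<m} f\big(|y|\,|n|+|x|\big).$$

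At rank one it holds for all sizes and all $f$, since both sides equal $\sum_{l<nm}f(l)$. At rank two it fails. For $n=(2,2)$ and $m=(3,3)$, the largest arguments of $f$ are 13 on the left and 17 on the right.

Checking a few more ranks does not remove the problem. Let $i,j$ index two singleton axes. Let $N=\sum_x 1=2^k$, where $x$ ranges over $k$ axes of size two. Put

$$e=\sum_{i,j}\big([\beta_+(i,j)]-[\beta_-(i,j)]\big)\,f(iN+j).$$

**Proposition 1.** For every $K$ there are finite relations $\beta_\pm$ such that $e=0$ holds for all $f$ at each rank $k\le K$, but fails at some larger rank.

*Proof.* We use a switching component from discrete tomography [15]. For each $S\subseteq\{0,\dots,K\}$, take the point

$$(i,j)=(0,4^{K+1})+\sum_{r\in S}(2^r,-4^r).$$

Put it in $\beta_+$ if $|S|$ is even and in $\beta_-$ otherwise. At rank $k\le K$, toggling $k\in S$ preserves $iN+j$ and flips the sign, so $e=0$. The points have distinct first coordinates. Hence for $N>4^{K+1}$ the arguments of $f$ are distinct, and some $f$ makes $e\neq0$. ∎

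### 2.3 Key Observation

Suppose $u(x)$ and $w(x)$ are products of positive per-axis counts, and take $f(t)=t^d$. Then

$$\sum_x f\big(u(x)+w(x)\big)=\sum_{r}\binom dr\prod_{a=1}^kM_a(r,d-r),$$

where $M_a(r,r')$ is the sum of $u^rw^{r'}$ along axis $a$. Each product is a multiplicative function of the list of axes, that is, a *character*. Distinct characters are linearly independent. A rule that holds at every rank therefore gives identities among the integer coefficients.

These identities can be reduced modulo a prime $p$ while the characters stay in characteristic zero. If $d=q+q'$ for distinct powers $q,q'$ of $p$, only four binomial coefficients survive. For $1\ll q\ll q'$, the surviving moment $M_a(q,q')$ distinguishes the multiset of pairs $(u,w)$ on axis $a$ from any finite list of alternatives. In this way, cancellation at every rank forces bijections on single axes.

## 3 Overview

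Let $u=\sum_xX[x]$ and $w=\sum_xX[\mathrm{rev}(x)]$, where rev reverses every axis. Consider the rule $f(u+w)\Rightarrow f(2u)$. The procedure has three stages.

1. **Expand.** Write $\Delta f(u)=f(u)-f(0)$ and $\Delta f(u,w)=f(u+w)-f(u)-f(w)+f(0)$. The left side becomes $f(0)+\Delta f(u)+\Delta f(w)+\Delta f(u,w)$.
2. **Compare on one axis.** A rank-one query shows that $u$ and $w$ read the same multiset of indices on every axis. So $\Delta f(u,w)$ becomes $\Delta f(2u)-2\Delta f(u)$, and all one-argument terms share a skeleton.
3. **Check the coefficients.** Write $\langle\lambda\rangle$ for a formal symbol recording the term $\Delta f(\lambda u)$. In left minus right, $f(0)$ cancels, and the shared skeleton has coefficient $\langle1\rangle+\langle1\rangle+\langle2\rangle-2\langle1\rangle-\langle2\rangle=0$.

The main theorem supplies the converse: if a coefficient survives, the rule fails at some rank.

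## 4 Rewrite Rule Representation

### 4.1 Core Language

An *axis* is a finite relational structure whose universe is a nonempty subset of $\mathbb N$. Its relations record the ranges, conditions and index transformers for one choice of sizes and attributes. A *base* is another such structure, and describes all axes of fixed rank.

A *guard* is a formula about one structure. We assume only that guards include *true* and are closed under conjunction and existential quantification. With *base variables* $i$ and *aggregated variables* $x$, expressions are

$$e::=\lambda\mid X[\bar\imath;\bar x]\mid[\beta(\bar\imath)]\mid[\varphi(\bar x)]\mid e+e\mid e\cdot e\mid\textstyle\sum_ie\mid\sum_xe\mid f(e).$$

Here $\lambda\in\mathbb Q$, $X$ is an input tensor, $\beta$ and $\varphi$ are guards, and $f$ is an uninterpreted function.

An *instance* is a list $(B;A_1,\dots,A_k)$ of a base and $k\ge0$ axes. Base variables range over $B$, and aggregated variables over $A_1\times\dots\times A_k$. The guard $\varphi(\bar x)$ holds when it holds in every $A_a$. Inputs are arbitrary real arrays, and each $f$ is an arbitrary function $\mathbb R\to\mathbb R$. A closed expression *vanishes* on an instance if it is 0 for all inputs and functions.

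**Definition 1.** A *rule* is a closed expression $e$, a class $\mathcal B$ of bases and a class $\mathcal A$ of axes. It is *valid* if $e$ vanishes on every instance drawn from these classes.

**Definition 2.** An *axis obligation* asks whether a closed expression without base variables vanishes on every single axis in $\mathcal A$. A *base obligation* asks whether a closed expression without aggregated variables vanishes on every base in $\mathcal B$.

Both kinds of obligation are fixed-rank rules in the same language.

### 4.2 Encoding Tensor Operators

A TensorRight rule is encoded by letting $e$ be the difference of its two sides at a general output index.

- The base holds the singleton axes and the first axis of every rank class. Each further axis belongs to $\mathcal A$. An index becomes a base variable paired with an aggregated variable, which a guard pins to 0 on the axes of other classes.
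- Sizes, attributes and the output index are parameters of the structures. The precondition and the validity of the left side select $\mathcal B$ and $\mathcal A$, after disjunctions are split into cases. Shape equality and validity of the right side are per-axis conditions and are checked separately, as in [1].
- Reading $e'$ through an index transformer $g$ is $\sum_y[y=g(x)]\,e'(y)$. A conditional is $[\varphi]e_1+(1-[\varphi])e_2$.
- Sum-reduce, dot and conv are guarded sums. The value of iota is $\sum_j[j<i]$.
- Non-polynomial elementwise operators become uninterpreted functions. Unary ones suffice, because every function $\mathbb R^2\to\mathbb R$ has the form $h(f_1(u)+f_2(w))$.

Only the last step loses information.

## 5 Denotational Semantics of Terms

The *cross-effects* [14] of $f$ are

$$\Delta f(w_1,\dots,w_T)=\sum_{S\subseteq\{1,\dots,T\}}(-1)^{T-|S|}f\Big(\sum_{r\in S}w_r\Big),\qquad T\ge0.$$

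They are symmetric and vanish when an argument is 0. They satisfy

$$f(w_1+\dots+w_T)=\sum_{S}\Delta f\big((w_r)_{r\in S}\big),\tag{1}$$

$$\Delta f(w_1,w_2,\bar w)=\Delta f(w_1+w_2,\bar w)-\Delta f(w_1,\bar w)-\Delta f(w_2,\bar w).\tag{2}$$

**Definition 3.** A *type* $\tau$ is a finite list of *factors*. A factor is one of the following:

- an input symbol $X$, which has one *input position*;
- $f\langle\tau_1,\dots,\tau_T\rangle$, which has $T\ge0$ *child positions* carrying types.

The positions of $\tau$ are those of its factors, and $\tau_u$ is the type at child position $u$. The *nodes* of $\tau$ are $\tau$ and the types nested in it. A *reordering* $\sigma:\tau\to\tau'$ permutes the factors, permutes the children within each factor, and recursively reorders each child.

**Definition 4.** A *tuple* of type $\tau$ assigns a sequence of natural numbers to each input position and a nonzero vector of type $\tau_u$ to each child position $u$. A *vector* is a finite formal $\mathbb Q$-linear combination of tuples. A *profile* is a vector with natural coefficients at every depth, that is, a nested multiset.

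We write $\langle b_u\rangle_u$ for a tuple regarded as a vector, and read it as 0 if a child entry is 0. This bracket is not linear in its entries.

Vectors are described by *comprehensions*

$$c=\sum_r\lambda_r\sum_{\bar z\,\models\,\gamma_r}\langle c_{r,u}\rangle_u .$$

Here $\gamma_r$ is a guard. The entry $c_{r,u}$ is a sequence of variables at an input position and a comprehension at a child position. In a structure $M$, with values for the free variables, $c$ denotes a vector $[\![c]\!]_M$. Reorderings act on vectors and comprehensions by moving entries.

A *coefficient* is a comprehension over base variables. A *skeleton* is a comprehension $s=\sum_{\bar y\models\varphi}\langle s_u\rangle_u$ over aggregated variables whose children are skeletons, and whose guard implies that every child's sum is nonempty. On each single axis, a skeleton denotes a profile.

**Definition 5.** For a coefficient $c$ and a skeleton $s$ of the same type, the *term* $c\otimes s$ is the expression

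$$\sum_r\lambda_r\sum_{\bar z}[\gamma_r]\sum_{\bar y}[\varphi]\prod_{X\text{ at }u}X[c_{r,u};s_u]\prod_{f\text{ at }u_1,\dots,u_T}\Delta f\big(c_{r,u_1}\otimes s_{u_1},\dots,c_{r,u_T}\otimes s_{u_T}\big).$$

The sum over $\bar y$ picks one tuple from each axis's profile, independently. Induction on the type therefore gives two facts for fixed inputs and functions.

- **(V1)** The value of $c\otimes s$ depends only on $[\![c]\!]_B$ and on $[\![s]\!]_{A_1},\dots,[\![s]\!]_{A_k}$. It is linear in $[\![c]\!]_B$.
- **(V2)** The terms $c\otimes s$ and $\sigma c\otimes\sigma s$ have the same value.

**Lemma 2.** Every expression equals a computable finite sum of terms.

*Proof.* Constants and guards are terms of the empty type, and an input access is a term of type $(X)$. To multiply terms, concatenate their types and conjoin their guards. To sum over a variable, bind it in the coefficient or in the skeleton.

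For $f(\sum_rc_r\otimes s_r)$, apply (1). The summand for $S$ has coefficient $\langle c_r\rangle_{r\in S}$ and skeleton $\langle s_r\rangle_{r\in S}$, guarded by the statement that each of these $s_r$ is nonempty. If this guard fails on an axis, an argument of the cross-effect is 0, so the guard does not change the value. ∎

**Lemma 3.** From a closed comprehension $c$ one can compute an expression $E(c)$ that vanishes on a single structure $M$ exactly when $[\![c]\!]_M=0$.

*Proof.* Give every position of the type, at every depth, a fresh symbol $X_u$ or $g_u$. Define

$$E(c)=\sum_r\lambda_r\sum_{\bar z}[\gamma_r]\prod_{\text{input }u}X_u[c_{r,u}]\prod_{\text{child }u}\big(g_u(E(c_{r,u}))-g_u(0)\big).$$

Its value is $\ell([\![c]\!]_M)$, where $\ell$ is a linear functional determined by the interpretation of the symbols. We show by induction that $\ell$ can be made nonzero on any finite set of nonzero vectors.

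At a child position $u$, apply the hypothesis to the entries occurring there and to their nonzero differences. These entries then produce distinct nonzero arguments of $g_u$, so $g_u$ can give them arbitrary weights. So can $X_u$ at an input position. Each $\ell(v)$ is now a nonzero multilinear polynomial in the weights, and we choose weights avoiding the zeros of all of them. ∎

## 6 Verification of Rewrite Rules

### 6.1 Normal Forms

For a closed skeleton $s$, let $\mathcal P(s)=\{[\![s]\!]_A:A\in\mathcal A\}$. A tuple *occurs* in a set $\mathcal P$ of profiles if it belongs to one of them. Let $\mathcal P_u$ be the set of entries at $u$ of the occurring tuples. Iterating this attaches a set of profiles to every node of $s$.

**Definition 6.** Let $\mathcal P$ be a set of profiles of type $\tau$.

- Distinct child positions $u,w$ of one factor are *twins* if a single reordering $\sigma$ gives $t_u=\sigma t_w$ for every occurring tuple $t$.
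- $\mathcal P$ is *reduced* if it has no twins and $\mathcal P_u$ is reduced for every child position $u$.
- $\mathrm{Aut}(\mathcal P)$ is the group of reorderings $\tau\to\tau$ that fix every member of $\mathcal P$.
- A vector is *$\mathcal P$-symmetric* if $\mathrm{Aut}(\mathcal P)$ fixes it and, in each tuple $b$ of its support, every child entry $b_u$ is $\mathcal P_u$-symmetric.

A sum $\sum_jc_j\otimes s_j$ of closed terms is a *normal form* if:

- **(N1)** every $\mathcal P(s_j)$ is reduced;
- **(N2)** for $j\ne j'$, no reordering $\sigma$ gives $\sigma[\![s_{j'}]\!]_A=[\![s_j]\!]_A$ for all $A\in\mathcal A$;
- **(N3)** every $[\![c_j]\!]_B$ is $\mathcal P(s_j)$-symmetric.

**Theorem 4 (Independence).** Fix a base $B$. A normal form vanishes on $(B;A_1,\dots,A_k)$ for all $k\ge0$ and all $A_a\in\mathcal A$ if and only if $[\![c_j]\!]_B=0$ for every $j$.

The "if" direction follows from (V1). Appendix A proves the converse.

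### 6.2 Rank Elimination

**Algorithm 1.** The input is a closed expression $e$.

1. Expand $e$ into terms by Lemma 2.
2. While a node of some skeleton has twins $u,w$, with reordering $\sigma$, delete its child $w$. At that node of the coefficient, replace each $\langle c_u,c_w,\dots\rangle$ by
$$\langle c_u+\sigma c_w,\dots\rangle-\langle c_u,\dots\rangle-\langle\sigma c_w,\dots\rangle.$$
3. While two terms $c\otimes s$ and $c'\otimes s'$ violate (N2) through $\sigma$, replace them by $(c+\sigma c')\otimes s$.
4. From the leaves upward, replace each comprehension at a node of a coefficient by its average over that node's group Aut.
5. Output the base obligation $\sum_jY_j\,E(c_j)$, where the $Y_j$ are fresh scalar inputs.

**Theorem 5 (Rank elimination).** For every rule $(e,\mathcal B,\mathcal A)$ of §4.1, Algorithm 1 terminates and needs only the answers to finitely many axis obligations. The rule is valid if and only if the resulting base obligation holds.

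*Proof.* Step 2 shrinks a skeleton and step 3 removes a term, so the algorithm terminates.

Each type has finitely many reorderings, and we test them one at a time. At the root, a test asks whether $s-\sigma s'$ denotes 0 on every axis. Below the root, let $\Gamma(\bar x)$ be the conjunction of the guards above $s_u$. The twin test asks the same question of

$$\sum_{\bar x\models\Gamma}\langle\bar x,\ s_u-\sigma s_w\rangle,$$

where $\bar x$ occupies a fresh input position. Taking $w=u$ tests membership in Aut. By Lemma 3, all these tests are axis obligations.

Step 2 preserves values by (V1), (V2) and (2). Steps 3 and 4 preserve them by (V1) and (V2).

Steps 2 and 3 establish (N1) and (N2). In step 4, the average is invariant under Aut. An element of $\mathrm{Aut}(\mathcal P)$ that sends position $u$ to $w$ carries $\mathcal P_u$ onto $\mathcal P_w$, so it keeps child entries symmetric. Thus (N3) holds. Theorem 4 and Lemma 3 finish the proof. ∎

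### 6.3 Deciding the Obligations

A rule is *Presburger* if its structures are given by parameters $n\in\mathbb N^d$ ranging over Presburger sets, have universe $\{0,\dots,n_1\}$, and have Presburger guards.

A guard is *local* if it is a Boolean combination of:

- Presburger formulas in $n$ and at most one index variable;
- equations $ax=by+\ell(n)$, with $a,b$ nonzero integers and $\ell$ affine.

**Theorem 6.** Validity of a Presburger rule, for all ranks and sizes, is decidable in each of these cases.

1. All guards are local.
2. Every sum inside the argument of an uninterpreted function has the form $\sum_z[\gamma]\,e'$, where $\gamma$ allows at most one $z$ once the other variables are fixed.

Appendix B gives the proof. To read the theorem in terms of operators, assume Presburger preconditions and constant strides, dilations and interior padding. Sizes, offsets and edge padding stay symbolic.

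Case 1 then covers expand, relabel, reverse, the slicing operators, pad, concat, sum-reduce, dot and uninterpreted activations, nested to any depth. It also covers conv when the window size is bounded by a constant, since its guard is then a finite disjunction of local ones. Case 2 allows symbolic windows and iota, provided that no reduction or iota lies inside an uninterpreted function.

## 7 Discussion

**Bijection hints.** Two profiles are equal exactly when a bijection between their reduction indices preserves the accesses and the inner profiles. Theorem 5 therefore shows that TensorRight's idea of matching reduction indices is, after normalization, all that the unbounded axes require. Other reasoning, such as splitting a sum at a concat, happens in the expansion or in the base obligation.

**Incomplete solvers.** Every step of Algorithm 1 preserves values, even if some twins or automorphisms are missed. Treating a timeout as a negative answer therefore keeps proofs of validity sound.

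**Interpreted functions.** The theorem cannot be extended to arbitrary interpreted activations.

**Proposition 7.** Add $\mathrm{relu}(t)=\max(t,0)$ to the language. Validity is then undecidable, even when $\mathcal B$ holds a single one-point base and $\mathcal A$ holds a single two-element axis. Hence Theorem 5 has no analogue for this language.

*Proof.* It is undecidable whether an integer polynomial $D$ has a root in $\mathbb N^m$ [17]. Given $D$, put

$$N=\sum_x1,\qquad Y_j[x]=\mathrm{relu}(X_j[x])-\mathrm{relu}(X_j[x]-1),\qquad S_j=\sum_xY_j[x],$$

$$\delta=\sum_{j=1}^m\sum_x\big(Y_j[x]-\mathrm{relu}(2Y_j[x]-1)\big).$$

Each $Y_j[x]$ lies in $[0,1]$ and contributes its distance from $\{0,1\}$ to $\delta$. So $S$ is within $\ell_1$-distance $\delta$ of an integer point of $[0,N]^m$. Compute $C,g$ such that $CN^g$ bounds the partial derivatives of $D^2$ on this cube, and let

$$e=\mathrm{relu}\big(1-D(S)^2-CN^g\delta\big).$$

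If $D$ has no root, then $D(S)^2\ge1-CN^g\delta$, so $e=0$. If it has one, suitable 0/1 inputs at a large rank give $e=1$.

Every obligation over these classes concerns a single finite structure. It is decidable by Ackermann's reduction and Tarski's theorem, so no reduction to obligations exists. ∎

## 8 Related Works

**Tensor verification.** TensorRight [1] is the closest work, and our semantics abstracts its aggregated axes. It allows interpreted scalar operators in reduction-free rules, which Theorem 5 does not subsume. Axon [2] adapts its encoding to arbitrary sizes at a known rank. Volta [3] is complete for a class of kernels with static sizes, and interprets exponentials. TASO [4], Prism [5] and TensorLean [6] reason with chosen algebraic laws, while ATL [7] uses interactive proofs. We know of no earlier complete method for unbounded rank with nested sums and uninterpreted functions.

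**Query equivalence.** Bag equivalence of conjunctive queries is characterized by isomorphism [9]. Related results cover aggregate queries [10] and sum-product expressions [11]. The probes of Appendix A are in the spirit of Lovász's homomorphism counts [8]. In our setting the index structures are prescribed, and only products of them are available.

**Products of structures.** Feferman and Vaught [12] reduce first-order properties of a product to properties of its factors. Van Bergerem and Schweikardt [13] give decompositions for a restricted logic with weight aggregation. Theorem 5 has a similar form, but its inputs are arbitrary arrays on the product, and it concerns validity over all products together. Proposition 7 follows the use of Hilbert's tenth problem for bag containment [16].

## 9 Limitations and Future Work

We have not implemented Algorithm 1. Its expansion can grow by one exponential for each level of function nesting.

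Arithmetic is exact, reductions are sums, and reshape is excluded. A rule that relies on a law of a particular function, such as exp or division, may be rejected.

Theorem 5 places no restriction on guards, but Theorem 6 does. We do not know whether the obligations are decidable for all Presburger rules. We also do not know whether a sufficient rank depending only on the expression exists when there are no base variables.

## 10 Conclusion

For rewrites with nested sums and uninterpreted functions, no rank bound depending only on the expression establishes validity. A normal form reduces validity at all ranks, exactly, to finitely many fixed-rank obligations. This removes the need for hints and yields decision procedures for two classes of Presburger rules.

## A Proof and Helper Lemmas

Fix a base $B$. Let $\tau_j$ be the type of $c_j\otimes s_j$, and let $v_j=[\![c_j]\!]_B$.

### A.1 Probes

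A *probe* $\theta$ is a type in which every input position $l$, at every depth, is marked with a sequence $\bar\imath_l$ of elements of $B$. A *covering* $h:\theta\to\tau$ consists of:

- a symbol-preserving bijection between the factors of $\theta$ and those of $\tau$;
- for each function factor of $\theta$, a surjection from its child positions onto those of the matched factor;
- for each child position $l$, a covering $h_l:\theta_l\to\tau_{h(l)}$, where $h(l)$ denotes the induced map on positions.

A covering pulls a profile $P$ back to a profile $h^*P$ of type $\theta$. It replaces each tuple $t$ by $\langle h_l^*t_{h(l)}\rangle_l$, where $h_l^*$ is the identity at input positions. Every position of $\tau$ is hit, so by induction $h^*$ is injective.

A covering also defines a linear functional on vectors:

$$\langle h,v\rangle=\sum_bv(b)\prod_{\text{input }l}[b_{h(l)}=\bar\imath_l]\prod_{\text{child }l}\langle h_l,b_{h(l)}\rangle .$$

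**Lemma 8.** If $v\ne0$ is a vector over $B$, then $\langle h,v\rangle\ne0$ for some probe and covering.

*Proof.* Use induction on the type, and fix $b^0$ in the support of $v$. Mark the input positions with the entries of $b^0$.

For a child position $u$, let $W_u$ consist of 0 and the entries at $u$ in the support. By induction and linearity, the functionals of coverings separate the points of $W_u$. So the indicator of $b^0_u$ on $W_u$ is a polynomial in these functionals. It has no constant term, because $b^0_u\ne0$.

Substitute these polynomials into $\sum_bv(b)\prod_u[b_u=b^0_u]=v(b^0)$ and expand. Each resulting sum has a nonempty product of functionals at every child position, so it equals $\langle h,v\rangle$ for some covering. A linear combination of these numbers is nonzero, so one of them is nonzero. ∎

### A.2 Consequences of Validity at Every Rank

**Lemma 9.** Suppose $\sum_jc_j\otimes s_j$ vanishes on all instances with base $B$. Fix a probe $\theta$. Call two pairs $(j,h)$, with $h:\theta\to\tau_j$, *equivalent* if they give the same profile $h^*[\![s_j]\!]_A$ on every $A\in\mathcal A$. Then the numbers $\langle h,v_j\rangle$ sum to 0 over each equivalence class.

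*Proof.* In this proof, the factors and positions of $\theta$ include those at every depth.

**Step 1: axes and a prime.** There are finitely many pairs. Choose a finite $\mathcal A_0\subseteq\mathcal A$ that distinguishes all inequivalent ones.

A *choice tree* for a type $\tau$ selects, for each top-level factor of $\tau$:

- a factor $\nu$ of $\theta$ with the same symbol, called an *occurrence* of $\nu$;
- a surjection from the child positions of $\nu$ onto those of the given factor;
- for each child position of $\nu$, a choice tree for the child to which it is sent.

Coverings are exactly the choice trees in which each factor of $\theta$ occurs once, in its own place.

The number of occurrences in a choice tree for any $\tau_j$ is bounded. Let $p$ be any prime larger than this bound and than all denominators in the $c_j$.

**Step 2: exponents.** Fix an injection code from sequences of natural numbers to positive integers. Give each position $l$ of $\theta$ an exponent $q_l=p^{\rho_l}$ with $\rho_l\ge1$. For profiles at the nodes of $\theta$, define

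$$\chi(P)=\sum_{t\in P}\ \prod_{\text{input }l}\mathrm{code}(t_l)^{q_l}\prod_{\text{child }l}\chi(t_l)^{q_l}.$$

The sum counts multiplicity, and the products run over the positions of that node. Let $d$ bound the depths of $\theta$ and of the $\tau_j$. We require:

- **(Q1)** $\chi$ is injective on the finitely many profiles $h^*[\![s_j]\!]_A$ with $A\in\mathcal A_0$;
- **(Q2)** distinct multisets of at most $d$ positions have distinct products of exponents.

Choose the exponents one at a time, deepest first, each large in terms of the earlier ones. Condition (Q2) holds if each $\rho_l$ exceeds $d$ times every earlier one.

For (Q1), assume that $\chi$ is already injective on the relevant child entries. These entries are nonempty, so each tuple is determined by a list $(a_l)$ of positive integers. For $P\neq P'$ we get

$$\chi(P)-\chi(P')=\sum_a\delta(a)\prod_la_l^{q_l}$$

with $\delta$ nonzero and finitely supported. A nontrivial combination of the $q$-th powers of distinct positive integers is nonzero for large $q$. So summing out one coordinate with a large exponent leaves a nonzero function of the others. Repeating this gives (Q1).

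**Step 3: an interpretation.** Take an indeterminate $z_\nu$ for each factor $\nu$ of $\theta$, and identify an input factor with its position. Set

$$X[\bar\imath;\bar x]=\sum_{\nu\text{ with symbol }X}z_\nu\,[\bar\imath=\bar\imath_\nu]\prod_{a=1}^k\mathrm{code}(\bar x^a)^{q_\nu},\qquad f(w)=\sum_{\nu\text{ with symbol }f}z_\nu\prod_{l\text{ child of }\nu}w^{q_l}.$$

For real $z$ this is a legal interpretation. The value on every instance is therefore the zero polynomial in $z$.

**Step 4: independence of characters.** Let $\Omega$ be the multiplicative monoid of $\mathbb N$-valued functions $\omega(A,\bar x)$, where $A\in\mathcal A_0$ and $\bar x$ assigns values in $A$ to the aggregated variables. Let $\mathbb Z_{(p)}$ be the ring of rationals with denominator prime to $p$. Form the monoid ring

$$R=\mathbb Z_{(p)}[z][\Omega],$$

and write $\mathbf e(\omega)$ for its basis elements.

Evaluate the sum of terms in $R$ as follows:

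- write out all base sums;
- read $\prod_a\mathrm{code}(\bar x^a)^q$ as $\mathbf e(\mathrm{code}(\bar x)^q)$;
- apply each $f$ as a polynomial;
- read $\sum_{\bar y}[\varphi]$ as the linear map $\mathbf e(\omega)\mapsto\mathbf e(\sum_{\bar y\models\varphi}\omega)$.

Call the result $\varepsilon$. Since the terms are closed, each $\omega$ appearing in $\varepsilon$ depends on $A$ alone.

The ring homomorphisms $\mathbf e(\omega)\mapsto\prod_a\omega(A_a,\bar x^a)$ turn this evaluation into the actual one, because sums over a product factor. So they send $\varepsilon$ to 0 for every list of axes from $\mathcal A_0$.

The maps $(A_1,\dots,A_k)\mapsto\prod_a\omega(A_a)$ are linearly independent for distinct $\omega$. This is Dedekind's argument. Given a shortest relation, append an axis on which two of its functions differ, and subtract a multiple of the relation to shorten it. A relation of length one fails at $k=0$. Hence $\varepsilon=0$ in $R$.

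**Step 5: Frobenius.** Pass to $\mathbb F_p[z][\Omega]$. The elements of $\Omega$ are not reduced. For a power $q$ of $p$, the map $w\mapsto w^q$ is additive, fixes $\mathbb F_p$, and sends $\mathbf e(\omega)$ to $\mathbf e(\omega^q)$. Inclusion–exclusion then gives

$$\Delta f(w_1,\dots,w_T)=\sum_{\nu\text{ with symbol }f}z_\nu\sum_{g}\prod_{l\text{ child of }\nu}w_{g(l)}^{q_l},$$

where $g$ ranges over the surjections onto $\{1,\dots,T\}$.

So $\varepsilon$ modulo $p$ is a sum over choice trees. An occurrence of $\nu$ contributes $z_\nu$ raised to the product of the exponents on the path above it.

**Step 6: one monomial.** Let $Q_\nu$ be the product of the exponents above $\nu$ in $\theta$, and put $Z=\prod_\nu z_\nu^{Q_\nu}$. Every covering has monomial $Z$.

Conversely, suppose a choice tree has monomial $Z$. Its exponent of $z_\nu$ is a sum of fewer than $p$ powers of $p$, and it equals the single power $Q_\nu$. So $\nu$ occurs exactly once. By (Q2), its path uses the same positions as its path in $\theta$. In particular, every factor occurs at its own depth.

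If $\nu$ is not at the top level, the last position on its path belongs to a factor one level higher. Only one position on its path in $\theta$ does so. Thus $\nu$ is in its own place, and the choice tree is a covering.

By induction on the covering, using $a^q=a$ in $\mathbb F_p$, the coefficient of $Z$ is

$$\sum_{(j,h)}\langle h,v_j\rangle\ \mathbf e\big(A\mapsto\chi(h^*[\![s_j]\!]_A)\big),$$

and it is 0. By (Q1) and the choice of $\mathcal A_0$, two pairs give the same basis element exactly when they are equivalent. So each class sum is 0 modulo $p$. That sum is a rational number independent of $p$, and $p$ can be arbitrarily large. Hence it is 0. ∎

### A.3 Rigidity of Reduced Profiles

**Lemma 10.** Let $\mathcal P,\mathcal P'$ be reduced sets of profiles of types $\tau,\tau'$. Let $h:\theta\to\tau$ and $h':\theta\to\tau'$ be coverings with $h^*\mathcal P=h'^*\mathcal P'$. Then there is a reordering $\sigma:\tau'\to\tau$ such that:

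- **(a)** $h'^*P=h^*\sigma P$ for every $P\in\mathcal P'$;
- **(b)** $\langle h',v\rangle=\langle h,\sigma v\rangle$ for every $\mathcal P'$-symmetric $v$.

*Proof.* Use induction on $\theta$. Call occurring tuples $t$ of $\mathcal P$ and $t'$ of $\mathcal P'$ *linked* if they have the same pullback. Every occurring tuple on either side is linked to one on the other.

Hence $h_l^*\mathcal P_{h(l)}=h_l'^*\mathcal P'_{h'(l)}$ for each child position $l$. Induction gives reorderings $\sigma_l$ satisfying (a) and (b) for $h_l,h'_l$. Since $h_l^*$ is injective, linked tuples satisfy

$$t_{h(l)}=\sigma_l\,t'_{h'(l)}.$$

Suppose $h(l)=h(m)$. Then $l$ and $m$ belong to one factor, and every occurring $t'$ satisfies $t'_{h'(l)}=\sigma_l^{-1}\sigma_m\,t'_{h'(m)}$. As $\mathcal P'$ has no twins, $h'(l)=h'(m)$, and so

$$\sigma_l^{-1}\sigma_m\in\mathrm{Aut}(\mathcal P'_{h'(l)}).\tag{3}$$

Symmetrically, $h'(l)=h'(m)$ implies $h(l)=h(m)$. Thus $h'(l)\mapsto h(l)$ is a bijection of positions, compatible with the bijection of factors induced by $h'$ and $h$.

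Let $\sigma$ consist of these bijections, together with $\sigma_l$ on the child $h'(l)$ for one $l$ in each fibre. By (3), the choice of $l$ does not affect the image of an occurring profile or of a symmetric vector. So

$$(\sigma b)_{h(l)}=\sigma_l\,b_{h'(l)}\quad\text{for every child position }l,$$

whenever $b$ occurs in $\mathcal P'$ or lies in the support of a symmetric vector. Applying the inductive statements at each $l$ gives (a) and (b). ∎

### A.4 Proof of Theorem 4

Suppose the normal form vanishes at every rank but, say, $v_1\ne0$. Lemma 8 gives $h:\theta\to\tau_1$ with $\langle h,v_1\rangle\ne0$.

Let $(j,h')$ be equivalent to $(1,h)$. By (N1), Lemma 10 applies to $\mathcal P(s_1)$ and $\mathcal P(s_j)$. Part (a) and the injectivity of $h^*$ give

$$\sigma[\![s_j]\!]_A=[\![s_1]\!]_A\quad\text{for all }A\in\mathcal A.$$

By (N2), $j=1$, so $\sigma\in\mathrm{Aut}(\mathcal P(s_1))$. Part (b) and (N3) then give $\langle h',v_1\rangle=\langle h,\sigma v_1\rangle=\langle h,v_1\rangle$.

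The sum over the class of $(1,h)$ is therefore a positive multiple of $\langle h,v_1\rangle$. This contradicts Lemma 9. ∎

## B Deciding Fixed-Rank Obligations

We use two standard facts, both effective.

- A Presburger subset of $\mathbb N^d$ is a finite disjoint union of linear sets with linearly independent periods [18, 19].
- The number of values of one variable that satisfy a Presburger formula, when finite, is Presburger-definable in the other variables [20]. It is therefore affine on each of finitely many Presburger pieces.

**Lemma 11.** For a local formula $\varphi(\bar x,\bar y,n)$, one can compute a local formula equivalent to $\exists\bar y\,\varphi$. One can also compute a finite partition by local formulas on each piece of which $\#\{\bar y:\varphi\}$ is a polynomial in $n$ alone.

*Proof.* Eliminate one variable $y$ at a time, after splitting the formula into disjoint conjunctions of literals.

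If an equation ties $y$ to another index variable, substitute for $y$. The count is then the indicator of a local formula.

Otherwise, apart from literals that do not mention it, $y$ must lie in a Presburger set $U(n)$ and avoid boundedly many values. The count is $|U(n)|-r$, where $r$ is the number of distinct excluded values in $U(n)$. Each value of $r$ is described by a local formula, and $|U(n)|$ is piecewise affine. So the count has the required form, and its positivity is local. ∎

*Proof of Theorem 6.* By the proof of Theorem 5, it suffices to decide whether a closed comprehension $c$ denotes 0 for all $n$ in a Presburger set $D$.

At each node of its type, a *point* is a subcomprehension together with values for its free variables. We add the zero comprehension as a point. An *entry* is a point, one of its summands, and values of the bound variables that satisfy the guard. Points denote vectors, and entries denote tuples or 0.

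**Case 1.** By Lemma 11, all guards produced by Algorithm 1 are local. We use induction on the dimension of $D$, and may assume that $D$ is one linear set. It is Zariski dense in its affine hull $H$. A statement holds *generically* if it holds on $D$ outside a proper algebraic subset of $H$.

From the leaves upward, we construct a local equivalence relation $\approx$ on points with two properties:

- for every $n\in D$, equivalent points denote equal vectors;
- generically, points that denote equal vectors are equivalent.

Given $\approx$ for the children, discard the entries that have a child $\approx0$. Call two remaining entries *alike* if their input sequences agree and their children are equivalent. For a point $\pi$ and a remaining entry $w$, let $\mu(\pi,w,n)$ count the entries of $\pi$ alike to $w$, each weighted by its constant $\lambda_r$.

By Lemma 11, $\mu$ is given on local pieces by polynomials in $n$. Declare $\pi\approx\pi'$ if, for every $w$, the polynomials of their two pieces agree on $H$. This is an equivalence relation, and it is local by Lemma 11.

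The vector of $\pi$ is the sum, over classes of alike entries, of $\mu$ times the denotation of the class. This gives the first property. Generically, distinct classes denote distinct tuples, and those of our finitely many polynomials that differ on $H$ take different values. This gives the second.

At the root we obtain a Presburger set $F=\{n\in D:c\not\approx0\}$, outside which $c$ denotes 0. If $F$ is empty, accept. If $F$ has the dimension of $H$, it is Zariski dense in $H$. It then contains a generic point, at which $c$ is nonzero, so reject. Otherwise recurse on $F$, which has smaller dimension.

**Case 2.** Below the root, each summand has at most one entry per point. So $\mu$ takes finitely many values, on Presburger pieces. The same construction then defines equality of vectors exactly, by Presburger formulas.

At the root, we must decide whether $\mu(w,n)=0$ for all remaining entries $w$ and all $n\in D$. Treat the entries $w$ of each summand separately. Then $\mu$ is a rational combination of fibre sizes of Presburger sets with finite fibres.

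As in [21], decompose each set into disjoint linear sets with independent periods, and set the counted variables to 1 in its generating function. No period projects to zero, since the fibres are finite. This computes $\sum_{w,n}\mu(w,n)\,\xi^{(w,n)}$ as a rational function in $\xi$, and we test whether it is zero. ∎
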